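# The Order of the Multiplicity Correction for Calibration Bands within the Exponential Dispersion Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration band encloses the increasing means of $n$ independent responses with a given probability. Delong–Gatti–Wüthrich (2025) obtain such a band for the exponential dispersion family with known dispersion. They combine exact one-sided bounds of level $\delta$ over all intervals of observations, and a union bound leads to $\delta$ of order $n^{-2}$. We determine how far this common level can be raised. For the binomial and for every infinitely divisible member of the family, the worst-case non-coverage probability over all volumes and increasing means is of order $\min\{1,n^2\delta,n\delta\log(1/\delta)\}$, with absolute constants, for $\delta\le1/6$. At a fixed confidence level, the correct multiplicity correction is thus of order $n\log n$. If the responses may be aggregated with arbitrary positive weights instead of their volumes, the worst-case order becomes $\min\{1,n^2\delta,n\delta^{2/3}\}$. A correction of order $n^{3/2}$ is then always sufficient, and we construct a Poisson example for which it is necessary. The underlying inequality holds for arbitrary independent random variables.

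## 1 Introduction

Before mean estimates are used for pricing or forecasting, one would like to know how far they may be from the true means. A *calibration band* answers this question with bounds that hold for all means simultaneously, assuming that the ranking of the means is known. Yang–Barber [13] give such bands for sub-Gaussian responses and Dimitriadis et al. [5] for binary responses. Delong–Gatti–Wüthrich [3] treat the exponential dispersion family (EDF) with arbitrary volumes.

The band in [3] inverts two exact one-sided tests of level $\delta$ on each interval of consecutive responses. The confidence level $1-\alpha$ is secured by the union bound, that is, by taking $\delta=\alpha/(n^2+n)$. The authors observe numerically that this is conservative. They also describe a trade-off, as every additional interval lowers the level available to the others; see Sections 4.2 and 8.5 of [3]. We ask for the largest $\delta$ that remains valid when all intervals are kept.

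We find two answers, both sharp up to constants for fixed $\alpha$ and known dispersion.

* For the band of [3], the largest level that is valid for all volumes and increasing means is of order $1/(n\log n)$. This holds for each member of the EDF under a divisibility assumption that covers all distributions named in [3]; see Theorem 4.2.
* If arbitrary positive weights may be used to aggregate the responses, the largest level that is always valid is of order $n^{-3/2}$; see Theorem 5.2. Other weights are considered in Remark 5.3 of [3] for normal responses, where they are harmless. For Poisson responses, they can change the exponent.

The closest earlier results concern scan statistics. For i.i.d. normal observations, the order $n\log n$ follows from the limit theorem of Siegmund–Venkatraman [10], and our lower bound in Theorem 4.2 is a finite-sample version of this known fact. Kabluchko–Wang [8] prove limit theorems for standardized interval sums of i.i.d. light-tailed variables, and Siegmund–Yakir [11] approximate the null distribution of likelihood ratio scans in exponential families. These results are asymptotic and concern a fixed null distribution. Here, the volumes are unrestricted and the null distribution changes from one interval to the next.

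Another line of work modifies the procedure. Dümbgen–Spokoiny [6] use scale-dependent critical values, and Walther–Perry [12] apply a weighted union bound to a sparse set of intervals. Our results concern all intervals at one common level, and we make no claim about the optimal width among all bands. To our knowledge, both upper bounds and the example with exponent $3/2$ are new.

**Organization.** Section 2 defines the bands. Section 3 derives maximal inequalities within the EDF, which lead to the first main result in Section 4. Section 5 treats general weights, and Section 6 concludes. The proofs are collected in the appendix.

## 2 Calibration bands and their non-coverage probability

We write $Y\sim\mathrm{EDF}(\theta,v,\varphi,\kappa)$ if $Y$ has density
$$\exp\left\{\frac{y\theta-\kappa(\theta)}{\varphi/v}+a(y;v/\varphi)\right\}$$
with respect to a $\sigma$-finite measure not depending on $\theta$. The cumulant function $\kappa$ and the dispersion $\varphi>0$ are fixed and known. As in [3], the distributions are non-degenerate and all canonical parameters lie in the interior of the effective domain. The mean $\mu=\kappa'(\theta)$ then ranges over an open interval $\mathcal M$.

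Throughout, the responses $Y_i\sim\mathrm{EDF}(\theta_i,v_i,\varphi,\kappa)$, $1\le i\le n$, are independent, with known volumes $v_i>0$ and means $\mu_1\le\dots\le\mu_n$. We set $v_{j:k}=v_j+\dots+v_k$, and empty sums are zero.

For deterministic weights $w_i>0$, define
$$X_i=w_iY_i\qquad\text{and}\qquad S_{j:k}=X_j+\dots+X_k .$$
Let $Q^\mu_{j:k}$ be the law of $S_{j:k}$ when all means equal $\mu$. The exact bounds of level $\delta\in(0,1)$ are
$$l^\delta_{j:k}=\inf\{\mu\in\mathcal M: Q^\mu_{j:k}([S_{j:k},\infty))\ge\delta\},\qquad u^\delta_{j:k}=\sup\{\mu\in\mathcal M: Q^\mu_{j:k}((-\infty,S_{j:k}])\ge\delta\},$$
with $\inf\emptyset=\sup\mathcal M$ and $\sup\emptyset=\inf\mathcal M$. The band and its *non-coverage probability* are
$$L_i^\delta=\max_{j\le k\le i}l^\delta_{j:k},\qquad U_i^\delta=\min_{i\le j\le k}u^\delta_{j:k},\qquad \beta(\delta)=\mathbb P\big(\mu_i\notin[L_i^\delta,U_i^\delta]\text{ for some }i\big).$$
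The band shrinks as $\delta$ increases. Since the means are increasing, it fails exactly when
$$l^\delta_{j:k}>\mu_k\quad\text{or}\quad u^\delta_{j:k}<\mu_j\qquad\text{for some }j\le k.\tag{2.1}$$

The *volume weights* $w_i=v_i$ and the level $\delta=\alpha/(n^2+n)$ give the full band of Theorem 4.1 in [3]. That band also shares bounds between indices with tied means, which does not change the event (2.1).

For a real random variable $T$ and $p\in(0,1)$, define the upper quantile $q_p(T)=\sup\{x:\mathbb P(T\ge x)\ge p\}$ and the median $\operatorname{med}(T)=q_{1/2}(T)$. Then
$$\mathbb P(T>q_p(T))\le p\le \mathbb P(T\ge q_p(T)).$$

**Lemma 2.1.** *Let $t_{j:k}$ be the upper $\delta$-quantile of $Q^{\mu_k}_{j:k}$. Then $\{l^\delta_{j:k}>\mu_k\}=\{S_{j:k}>t_{j:k}\}$, and this event has probability at most $\delta$.*

The responses $-Y_n,\dots,-Y_1$ belong to the EDF with cumulant function $\kappa(-\,\cdot)$ and have increasing means. This reflection exchanges the two kinds of failure in (2.1). To bound $\beta(\delta)$ from above, it therefore suffices to study the events $\{S_{j:k}>t_{j:k}\}$.

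## 3 Maximal inequalities within the exponential dispersion family

In this section and the next, we use volume weights and write
$$\Lambda=\log(1/\delta).$$
Let $P_{\theta,v}$ be the law of $vY$ for $Y\sim\mathrm{EDF}(\theta,v,\varphi,\kappa)$, and let $P_{\theta,0}$ be the point mass at zero. We use the convolution formula and the stochastic ordering
$$P_{\theta,v}*P_{\theta,v'}=P_{\theta,v+v'},\qquad P_{\theta,v}\le_{st}P_{\theta',v}\quad\text{for }\theta\le\theta';\tag{3.1}$$
see Jørgensen [7] and Proposition 3.4 of [3]. We also need to split volumes.

**Assumption 3.1.** *All volumes lie in an additive subgroup $\mathbb G$ of $\mathbb R$ such that the family exists for every positive volume in $\mathbb G$.*

For infinitely divisible families, such as the Poisson, negative binomial, gamma, normal and inverse Gaussian, we take $\mathbb G=\mathbb R$. For the binomial family, we take $\mathbb G=\varphi\mathbb Z$. In these cases, the assumption is no restriction.

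The first lemma says that a single summand has little influence on a rare event once there are many more than $\Lambda$ identically distributed summands. For a bounded random variable $f\ge0$, set $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb E[f]\log\mathbb E[f]$.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_K$ be i.i.d. real random variables, let $T$ be independent of them, and set $S=\xi_1+\dots+\xi_K+T$. Let $t\in\mathbb R$.*

*(i) With $p=\mathbb P(S>t)$ and $f=\mathbb P(S>t\mid\xi_1)$, we have $\operatorname{Ent}(f)\le p\log(1/p)/K$.*

*(ii) If $0<\delta<1/2$, $K\ge8\Lambda$ and $\mathbb P(S-\xi_1>t)\le\delta$, then $q_{2\delta}(S)\le t+\operatorname{med}(\xi_1)$.*

Part (i) is the classical superadditivity of relative entropy, as used by Csiszár [2]. Part (ii) is in the spirit of the local tail bounds of Devroye–Lugosi [4] and Keller–Klein [9].

Extending an interval to the right adds responses with larger means and changes the null distribution. The next result handles both effects. Its proof uses a truncated $x\log x$ function, as in Doob's $L\log L$ inequality.

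**Proposition 3.3.** *Suppose that Assumption 3.1 holds and $\delta\le1/e$. Let $m\ge0$, let $\theta_0\le\dots\le\theta_m$, and let $X_i\sim P_{\theta_i,v_i}$, $0\le i\le m$, be independent, with $v_i>0$. Let $T$ be a real random variable independent of them. Assume that $t_0,\dots,t_m\in\mathbb R$ satisfy*
$$\mathbb P(T+S_k'>t_k)\le\delta\qquad\text{for }S_k'\sim P_{\theta_k,v_{0:k}}\text{ independent of }T.$$
*Then*
$$\mathbb P\big(T+X_0+\dots+X_k>t_k\text{ for some }0\le k\le m\big)\le(e-1)\,\delta\,\exp\{\Lambda v_{1:m}/v_0\}.$$

We now let both endpoints move. For $j_0\le j_1\le k_0\le k_1$, we call $\{(j,k):j_0\le j\le j_1,\ k_0\le k\le k_1\}$ a *rectangle*. It is *$\gamma$-separated* if
$$v_{j_1:k_0}\ge\gamma\max\{v_{j_0:j_1-1},\,v_{k_0+1:k_1}\}.$$
A sufficiently separated rectangle costs at most nine tests, whatever the number of pairs it contains.

**Proposition 3.4.** *Suppose that Assumption 3.1 holds and $\delta\le1/6$. With volume weights, every $12\Lambda$-separated rectangle $\mathcal R$ satisfies*
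$$\mathbb P\big(S_{j:k}>t_{j:k}\text{ for some }(j,k)\in\mathcal R\big)\le9\delta .$$

## 4 The multiplicity correction for volume weights

### 4.1 Main result

It remains to count rectangles. The next lemma is a one-dimensional well-separated pair decomposition in the sense of Callahan–Kosaraju [1]. We include a proof to obtain an explicit constant.

**Lemma 4.1.** *For any positive volumes and any integer $N\ge1$, the pairs $1\le j\le k\le n$ can be covered by at most $(3N+1)n$ rectangles that are $N$-separated.*

**Theorem 4.2.** *Fix a member of the EDF and a group $\mathbb G\neq\{0\}$ as in Assumption 3.1, and use volume weights. Let $n\ge1$, $0<\delta\le1/6$ and*
$$x=n\delta\min\{n,\log(1/\delta)\}.$$
*Then*
$$\frac{x}{x+160}\;\le\;\sup\beta(\delta)\;\le\;\min\{1,700x\},$$
*where the supremum runs over all positive volumes in $\mathbb G$ and all increasing means.*

The constants do not depend on the cumulant function or the dispersion. The upper bound also covers small volumes and means near the boundary of $\mathcal M$, where no normal approximation is available.

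**Corollary 4.3.** *In the setting of Theorem 4.2, let $\alpha\in(0,1)$. The band with level*
$$\delta_{n,\alpha}=\frac{\alpha}{1000\,n\log(700n/\alpha)}$$
*has coverage at least $1-\alpha$ for all volumes in $\mathbb G$ and all increasing means. Conversely, if $\alpha\le1/2$ and $n>160$, every level $\delta\le1/6$ with this property satisfies*
$$\delta\le\frac{320\,\alpha}{n\log(n/160)}.$$

### 4.2 Comparison with the union bound

For fixed $\alpha$, Theorem 4.2 shows that the band with $\delta=\alpha/(n^2+n)$ has worst-case non-coverage probability of exact order $(\log n)/n$. Passing to $\delta_{n,\alpha}$ halves $\log(1/\delta)$ asymptotically. In the normal case, the critical value is thereby divided by a factor tending to $\sqrt2$.

The theorem also limits the trade-off in the choice of intervals. Suppose that the union bound is applied to a set $\mathcal J$ of pairs with $|\mathcal J|\ge500\,n\log(700n/\alpha)$. Its level $\alpha/(2|\mathcal J|)$ is at most $\delta_{n,\alpha}$. The resulting band therefore contains the band of Corollary 4.3 for every realization of the responses.

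For continuous responses, even a level adapted to the given volumes can gain at most a further logarithmic factor. Indeed, the $n$ intervals of length one already give $\beta(\delta)\ge1-(1-\delta)^n$.

We have not optimized the constants. For $\alpha=0.05$, the level $\delta_{n,\alpha}$ exceeds $\alpha/(n^2+n)$ for $n\ge20{,}000$. For the portfolio size $n=678{,}007$ considered in [3], it is about $29$ times larger. The following bound has a worse order, but it is numerically better for moderate $n$ and balanced volumes.

**Proposition 4.4.** *Under Assumption 3.1, with volume weights and $\delta\le1/6$,*
$$\beta(\delta)\le9.4\,\delta\sum_{i=1}^n\Big(1+(\Lambda+1)\log\frac{v_{1:n}}{v_i}\Big).$$

For equal volumes and $\alpha=0.05$, this raises the level of the union bound by a factor of about $3$ for $n=5{,}000$ and about $200$ for $n=678{,}007$.

## 5 The multiplicity correction for general weights

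### 5.1 An inequality for independent random variables

Weights other than the volumes arise, for example, when claim counts are weighted by sums insured. The convolution formula is then lost. Independence alone still gives a polynomial improvement over the union bound.

**Theorem 5.1.** *There is an absolute constant $C\ge2$ with the following property. Let $X_1,\dots,X_n$ be independent real random variables with interval sums $S_{j:k}$. Let $\delta>0$, and let $t_{j:k}$ be real numbers with $\mathbb P(S_{j:k}>t_{j:k})\le\delta$ for all $j\le k$. Then*
$$\mathbb P\big(S_{j:k}>t_{j:k}\text{ for some }j\le k\big)\le C\,n\,\delta^{2/3}.$$

The proof divides the indices into blocks. For most pairs of blocks, one of the two fluctuates less than many of the blocks between them. The exact position of the endpoint in that block then has little effect.

### 5.2 Main result

**Theorem 5.2.** *Let $n\ge2$, $\delta\in(0,1)$ and $y=\min\{n^2\delta,\,n\delta^{2/3}\}$.*

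*(i) For every member of the EDF, all volumes, all positive weights and all increasing means, $\beta(\delta)\le2Cy$. Assumption 3.1 is not needed.*

*(ii) For Poisson responses with constant mean, there are volumes and positive weights such that $\beta(\delta)\ge1-e^{-y/96}$.*

Hence $\delta=(\alpha/(2Cn))^{3/2}$ is always valid. Conversely, for $\alpha\le1/2$, a level that is valid for all weighted Poisson bands must satisfy $y\le192\alpha$, that is,
$$\delta\le\max\big\{192\alpha/n^2,\ (192\alpha/n)^{3/2}\big\}.$$
For fixed $\alpha$, the correction is thus of order $n^{3/2}$. For $\alpha\le1/n$, the union bound has the correct worst-case order. The example only uses failures of the lower bound, so it also shows that the exponent $2/3$ in Theorem 5.1 cannot be increased.

The example consists of groups of about $2\delta^{-1/3}$ policies. In each group, the left half has very rare claims with large weights, and the right half has more frequent claims with smaller weights. The weights grow geometrically away from the center. One claim in each half then makes the interval joining them significant. These weights are extreme, and the example is meant to mark the limit of any guarantee that holds for all weights.

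**Remark 5.3.** For normal responses, the upper bound of Theorem 4.2 holds for all positive weights. The means only shift the sums, so constant means are least favorable. Moreover, the centered variables $w_i(Y_i-\mu_i)$ are volume-weighted normal responses with $\varphi=1$ and volumes $w_i^2\operatorname{Var}(Y_i)$.

## 6 Conclusion

We determined, up to absolute constants, the worst-case non-coverage probability of calibration bands that use all intervals at a common level. With volume weights and under Assumption 3.1, the correction $n^2$ can be reduced to $n\log n$, and no further without restricting the volumes or means. With general weights, the corresponding worst-case order is $n^{3/2}$. The best constants remain open, as does a characterization of the families for which reweighting preserves the order $n\log n$.

## References

[1] Callahan, P.B., Kosaraju, S.R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM* 42, 67–90.

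[2] Csiszár, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. *Annals of Probability* 12, 768–793.

[3] Delong, Ł., Gatti, S., Wüthrich, M.V. (2025). Calibration bands for mean estimates within the exponential dispersion family. arXiv:2503.18896, version of October 8, 2025.

[4] Devroye, L., Lugosi, G. (2008). Local tail bounds for functions of independent random variables. *Annals of Probability* 36, 143–159.

[5] Dimitriadis, T., Dümbgen, L., Henzi, A., Puke, M., Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. *Biometrika* 110, 663–680.

[6] Dümbgen, L., Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

[7] Jørgensen, B. (1997). *The Theory of Dispersion Models.* Chapman & Hall.

[8] Kabluchko, Z., Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Processes and their Applications* 124, 2824–2867.

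[9] Keller, N., Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*; arXiv:1710.07429.

[10] Siegmund, D., Venkatraman, E.S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Annals of Statistics* 23, 255–271.

[11] Siegmund, D., Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* 6, 191–213.

[12] Walther, G., Perry, A. (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. *Journal of the Royal Statistical Society B* 84, 1608–1639.

[13] Yang, F., Barber, R.F. (2019). Contraction and uniform convergence of isotonic regression. *Electronic Journal of Statistics* 13, 646–677.

## A Proofs

**Proof of Lemma 2.1.** For fixed $s$, the map $\mu\mapsto Q^\mu_{j:k}([s,\infty))$ is non-decreasing by (3.1) and continuous by Scheffé's lemma. Since $\mathcal M$ is open, $l^\delta_{j:k}>\mu_k$ is equivalent to $Q^{\mu_k}_{j:k}([S_{j:k},\infty))<\delta$. By the definition of the upper quantile, this is equivalent to $S_{j:k}>t_{j:k}$. The law of $S_{j:k}$ is stochastically smaller than $Q^{\mu_k}_{j:k}$, which gives the probability bound. $\square$

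**Proof of Lemma 3.2.** (i) We may assume $p>0$. Let $A=\{S>t\}$ and $f_i=\mathbb P(A\mid\xi_i)$. The $f_i$ are i.i.d. with mean $p$, and they are almost surely positive on $A$. Jensen's inequality gives
$$\frac{K\operatorname{Ent}(f)}{p}=\mathbb E\Big[\log\prod_{i=1}^K\frac{f_i}{p}\,\Big|\,A\Big]\le\log\Big(\frac1p\,\mathbb E\prod_{i=1}^K\frac{f_i}{p}\Big)=\log\frac1p .$$

(ii) Now let $A=\{S>t+\operatorname{med}(\xi_1)\}$, $p=\mathbb P(A)$ and $f=\mathbb P(A\mid\xi_1)$. It suffices to show $p<2\delta$. Suppose that $p\ge2\delta$. On $E=\{\xi_1\le\operatorname{med}(\xi_1)\}$, we have $f\le\delta\le p/2$. Hence
$$\mathbb P(E)-\mathbb P(E\mid A)\ge\mathbb P(E)/2\ge1/4.$$
The relative entropy of the law of $\xi_1$ given $A$, with respect to its unconditional law, equals $\operatorname{Ent}(f)/p$. By Pinsker's inequality, it is at least $2(1/4)^2=1/8$. By (i), it is at most $\log(1/p)/K<\Lambda/K\le1/8$. This is a contradiction. $\square$

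**Proof of Proposition 3.3.** Define on $[0,1]$ the non-decreasing function
$$\Psi(s)=\begin{cases}(e-1)\delta,&s\le\delta,\\ s\log(s/\delta)-s+e\delta,&s>\delta.\end{cases}$$
Since $r\log r-2r+e\ge0$ for $r>0$, we have $\Psi(s)\ge\max\{s,\delta\}$. As $s\log(1/s)$ increases on $[0,1/e]$, it follows that
$$s\log(1/s)\le\Lambda\max\{s,\delta\}\le\Lambda\Psi(s).\tag{A.1}$$
The function $s\log s-\Psi(s)$ has derivative $1+\log\min\{s,\delta\}$, so it is convex. Jensen's inequality gives, for any random variable $f$ with values in $[0,1]$,
$$\mathbb E\Psi(f)\le\Psi(\mathbb Ef)+\operatorname{Ent}(f).\tag{A.2}$$

Set
$$g_k(z)=\mathbb P(T+S_k'+z>0),\qquad M_k=\max_{k\le i\le m}(X_{k+1}+\dots+X_i-t_i).$$
The probability to be bounded equals $\mathbb Eg_0(M_0)$.

Fix $1\le k\le m$. Define $\tilde g_k$ like $g_k$, with $P_{\theta_k,v_{0:k-1}}$ in place of $P_{\theta_k,v_{0:k}}$. By (3.1),
$$g_{k-1}\le\tilde g_k\qquad\text{and}\qquad\mathbb E\tilde g_k(X_k+z)=g_k(z).$$
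We have $M_{k-1}=\max\{-t_{k-1},X_k+M_k\}$ and $g_{k-1}(-t_{k-1})\le\delta$. Since $\Psi$ takes its minimum on $[0,\delta]$,
$$\Psi(g_{k-1}(M_{k-1}))\le\Psi(\tilde g_k(X_k+M_k)).\tag{A.3}$$

Let $K=\lfloor v_{0:k}/v_k\rfloor\ge v_0/v_k$. By Assumption 3.1, $P_{\theta_k,v_{0:k}}$ is the law of the sum of $K$ independent copies of $X_k$ and an independent remainder. Lemma 3.2(i) therefore applies to $f=\tilde g_k(X_k+z)$ for each fixed $z$. With (A.2) and (A.1), it gives
$$\mathbb E\Psi(\tilde g_k(X_k+z))\le\Psi(g_k(z))+\frac{v_k}{v_0}\,g_k(z)\log\frac1{g_k(z)}\le\Big(1+\frac{\Lambda v_k}{v_0}\Big)\Psi(g_k(z)).$$
As $M_k$ is independent of $X_k$, (A.3) yields
$$\mathbb E\Psi(g_{k-1}(M_{k-1}))\le e^{\Lambda v_k/v_0}\,\mathbb E\Psi(g_k(M_k)).$$
We iterate this inequality. The claim follows from $g_0\le\Psi(g_0)$ and $\Psi(g_m(M_m))=\Psi(g_m(-t_m))=(e-1)\delta$. $\square$

**Proof of Proposition 3.4.** Set
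$$a=v_{j_0:j_1-1},\qquad b=v_{k_0+1:k_1},\qquad K=\lceil8\Lambda\rceil,\qquad W=v_{j_1:k_0}-(K-1)a.$$
Then $W\in\mathbb G$, and the separation gives $W>0$ and $W\ge4\Lambda b$.

The event under consideration is increasing in each $X_i$, and its thresholds do not involve $\theta_i$ for $i<k_0$. By (3.1), we may thus assume $\theta_i=\theta_{k_0}$ for all $i\le k_0$. We represent $S_{j_1:k_0}$ as $D+D'$, with independent $D\sim P_{\theta_{k_0},(K-1)a}$ and $D'\sim P_{\theta_{k_0},W}$ that are also independent of the other responses. On $\mathcal R$, we then have $S_{j:k}=A_j+B_k$, where
$$A_j=S_{j:j_1-1}+D,\qquad B_k=D'+S_{k_0+1:k}.$$

Let $B'_k\sim P_{\theta_k,W+v_{k_0+1:k}}$ be independent of all these variables, and set $s_k=q_{2\delta}(A_{j_0}+B_k')$. The law of $A_j+B_k'$ is stochastically smaller than $P_{\theta_k,v_{j:k}}$, so
$$\mathbb P(A_j+B_k'>t_{j:k})\le\delta.$$
The increment $\Delta_j=A_{j_0}-A_j$ is independent of $A_j$ and has volume at most $a$. The variable $A_j$ has the same canonical parameter and volume at least $(K-1)a$. In law, $A_j$ is therefore the sum of $K-1$ independent copies of $\Delta_j$ and an independent remainder. Lemma 3.2(ii) gives
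$$s_k\le t_{j:k}+\operatorname{med}(\Delta_j)\qquad\text{for all }(j,k)\in\mathcal R.\tag{A.4}$$

We now use Ottaviani's stopping argument. Let $\tau$ be the largest $j$ such that $A_j+B_k>t_{j:k}$ for some $(j,k)\in\mathcal R$, if there is one. The event $\{\tau=j\}$ is independent of $\Delta_j$. If $\tau=j$ and $\Delta_j\ge\operatorname{med}(\Delta_j)$, then (A.4) implies $A_{j_0}+B_k>s_k$ for some $k$. Summing over $j$,
$$\mathbb P(\tau\text{ exists})\le2\,\mathbb P(A_{j_0}+B_k>s_k\text{ for some }k_0\le k\le k_1).$$
Proposition 3.3 applies to the right-hand side with $T=A_{j_0}$, $X_0=D'$ and level $2\delta\le1/e$. The resulting bound is at most
$$4(e-1)\delta e^{\Lambda b/W}\le4(e-1)e^{1/4}\delta<9\delta.\qquad\square$$

**Proof of Lemma 4.1.** Consider the points $x_i=v_{1:i}$, $0\le i\le n$, and identify $(j,k)$ with the pair of points $x_{j-1}<x_k$. The *cells* of level $\ell\in\mathbb Z$ are those intervals $[c2^\ell,(c+1)2^\ell)$, $c\in\mathbb N_0$, that contain at least one point. Each cell has a parent of level $\ell+1$.

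Two distinct cells of the same level are *near* if their indices $c$ differ by at most $N$, and *far* otherwise. A far pair is *maximal* if its parents are equal or near.

Any two points lie in far cells for very small $\ell$, and in the same cell for large $\ell$. They therefore lie in a maximal pair at some level. Far cells have length $2^\ell$ and distance at least $N2^\ell$, so they define an $N$-separated rectangle. It remains to count the maximal pairs.

Let $p_\ell$ and $r_\ell$ be the numbers of near and maximal pairs of level $\ell$. Let $d_P\in\{1,2\}$ be the number of children of a cell $P$, and let $s_\ell$ be the number of cells of level $\ell+1$ with two children. The parents of a near pair are equal or near. Hence
$$p_\ell+r_\ell=s_\ell+\sum_{\{P,Q\}\text{ near at level }\ell+1}d_Pd_Q .$$
We have $d_Pd_Q\le1+\frac32(d_P-1)+\frac32(d_Q-1)$, and each cell belongs to at most $2N$ near pairs. Thus
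$$p_\ell+r_\ell\le p_{\ell+1}+(3N+1)s_\ell.$$
For large $|\ell|$, we have $p_\ell=0$. Also $\sum_\ell s_\ell=n$, since the number of cells grows from $1$ to $n+1$. Summing over $\ell$ gives $\sum_\ell r_\ell\le(3N+1)n$. $\square$

**Proof of Theorem 4.2.** *Upper bound.* Apply Lemma 4.1 with $N=\lceil12\Lambda\rceil$, and Proposition 3.4 to each rectangle. With Lemma 2.1, the reflection and $\Lambda\ge\log6$, we obtain
$$\beta(\delta)\le18\delta(36\Lambda+4)n\le700\,n\delta\Lambda.$$
The union bound also gives $\beta(\delta)\le2n^2\delta$. Hence $\beta(\delta)\le700x$.

*Lower bound for normal responses.* Let $X_i$ be i.i.d. standard normal, with density $\phi$ and tail function $\bar\Phi$. Let $b$ satisfy $\bar\Phi(b)=\delta$, and set $m=\min\{n,\lceil\Lambda/16\rceil\}$. For an interval $I$, let $G_I=\sum_{i\in I}X_i/\sqrt{|I|}$. Let $Z$ count the intervals with $|I|\le m$ and $G_I>b$. Then
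$$\mathbb EZ\ge nm\delta/2\ge x/32 .$$

We claim that $\mathbb EZ^2\le(\mathbb EZ)^2+5\,\mathbb EZ$. For $m=1$, this follows from independence. For $m\ge2$, we have $\Lambda>16$, $m\le\Lambda/8$ and $b>2$. The bounds $\bar\Phi(b)\ge b\phi(b)/(1+b^2)\ge e^{-b^2}$, valid for $b\ge2$, show that $b^2\ge\Lambda\ge8m$.

Consider overlapping intervals $I=[j,k]$ and $I'=[j',k']$ of length at most $m$, and set $d=|j-j'|+|k-k'|$. The correlation of $G_I$ and $G_{I'}$ is
$$\rho=\sqrt{\Big(1-\frac{|I\setminus I'|}{|I|}\Big)\Big(1-\frac{|I'\setminus I|}{|I'|}\Big)}\le1-\frac d{2m}.$$
Since $e^{s^2/2}\bar\Phi(s)$ is decreasing,
$$\mathbb P(G_I>b,\,G_{I'}>b)\le\mathbb P(G_I+G_{I'}>2b)=\bar\Phi\Big(b\sqrt{\tfrac2{1+\rho}}\Big)\le\delta e^{-b^2(1-\rho)/4}\le\delta e^{-d}.$$
For fixed $I$, the sum over all overlapping $I'$ is at most $\delta\,(\sum_{z\in\mathbb Z}e^{-|z|})^2<5\delta$. Disjoint intervals give independent events, so the claim follows. By the Cauchy–Schwarz inequality,
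$$\mathbb P\Big(\max_I G_I>b\Big)\ge\mathbb P(Z>0)\ge\frac{\mathbb EZ}{\mathbb EZ+5}\ge\frac x{x+160}.$$

*Lower bound for a general family.* Take a constant mean and volumes $v_i=rv$, where $v\in\mathbb G$ is positive and the integer $r$ tends to infinity. By (3.1) and the central limit theorem, the standardized sums $S_{j:k}$ converge jointly in law to the variables $G_{[j,k]}$. The standardized thresholds $t_{j:k}$ converge to $b$. Lemma 2.1 gives $\liminf_{r}\beta(\delta)\ge\mathbb P(\max_IG_I>b)$. $\square$

**Proof of Corollary 4.3.** Let $s=700n/\alpha>700$, so that $\delta_{n,\alpha}=7/(10s\log s)\le1/6$. As $\frac{10}7\log s\le s^{3/7}$ for $s\ge700$, we have $\log(1/\delta_{n,\alpha})\le\frac{10}7\log s$. Theorem 4.2 gives $\beta(\delta_{n,\alpha})\le700n/s=\alpha$.

Conversely, $x/(x+160)\le\alpha\le1/2$ implies $x\le320\alpha$. Since $\Lambda\ge1$, this gives $\delta\le160/n$. Thus $\min\{n,\Lambda\}\ge\log(n/160)$, and the claim follows from $x\le320\alpha$. $\square$

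**Proof of Proposition 4.4.** Fix $k$. To bound the probability that $S_{j:k}>t_{j:k}$ for some $j\le k$, we may set all means equal to $\mu_k$. Group the indices $j$ according to the integer $s\ge0$ with
$$(1+1/\Lambda)^s\le v_{j:k}/v_k<(1+1/\Lambda)^{s+1}.$$
There are at most $1+(\Lambda+1)\log(v_{1:n}/v_k)$ non-empty groups. In each group, apply Proposition 3.3 with $T=0$, starting from the shortest sum and extending it to the left. Each group contributes at most $e(e-1)\delta<4.7\delta$. We sum over $k$ and use the reflection. $\square$

**Proof of Theorem 5.1.** Set $R_\ell=120(\ell+1)$ for $\ell\ge0$, and
$$C=2\Big(12R_0+\sum_{\ell\ge0}(8+24R_\ell R_{\ell+1})\,2^{-\ell/2}\Big).$$
Since $(3/4)^{40}<2\cdot10^{-5}$, we have
$$36\sum_{\ell\ge0}R_{\ell+1}(3/4)^{R_\ell/3}\le\frac12.\tag{A.5}$$

We use induction on $n$, for all $\delta>0$ simultaneously. The claim is trivial if $n\delta^{2/3}\ge1$. Otherwise $\delta<1$, and we set $r_0=\lceil\delta^{-1/3}\rceil\le2\delta^{-1/3}$. If $n\le r_0$, which includes $n=1$, the union bound gives $n^2\delta\le2n\delta^{2/3}$. We may therefore assume $r_0<n<\delta^{-2/3}$.

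At level $\ell\ge0$, divide $\{1,\dots,n\}$ from left to right into *blocks* of length $r_\ell=2^\ell r_0$, the last one possibly shorter. Call the level *active* if $r_\ell<n$. An active level has at most $2n/r_\ell$ blocks, and the next level has at most $n/r_\ell$. For an active level, set $p_\ell=\sqrt{r_\ell\delta}<1$. Then
$$\frac{p_\ell}{r_\ell}=\frac{\delta}{p_\ell}=\sqrt{\delta/r_\ell}\le2^{-\ell/2}\delta^{2/3}.\tag{A.6}$$
Write $S_D=\sum_{i\in D}X_i$. For a block $B$ of an active level $\ell$, define its lower quartile and its *spread* by
$$a_B=\inf\{s:\mathbb P(S_B\le s)\ge1/4\},\qquad z_B=q_{p_\ell}(S_B)-a_B .$$

*Step 1: fluctuations inside the blocks.* Let $E_\ell$ be the event that some initial or final segment $D$ of some block $B$ of level $\ell$ satisfies
$$S_D>\operatorname{med}(S_D)+z_B.\tag{A.7}$$
With probability at least $1/4$, both $S_D$ and $S_{B\setminus D}$ are at most their medians. Hence $\operatorname{med}(S_D)+\operatorname{med}(S_{B\setminus D})\ge a_B$.

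Fix $B$. The event that $D$ is the shortest initial segment satisfying (A.7) is independent of $S_{B\setminus D}$. If it occurs and $S_{B\setminus D}\ge\operatorname{med}(S_{B\setminus D})$, then $S_B>a_B+z_B=q_{p_\ell}(S_B)$. Thus some initial segment of $B$ satisfies (A.7) with probability at most $2p_\ell$. The same holds for final segments. By (A.6),
$$\mathbb P(E_\ell)\le8np_\ell/r_\ell\le8\cdot2^{-\ell/2}\,n\delta^{2/3}.\tag{A.8}$$

*Step 2: selection of pairs of blocks.* Order the blocks of each active level by spread, breaking ties by position. For two distinct blocks, call the lower one in this order the *minor* block. Define the *rank* of the pair as the number of blocks located strictly between them that are higher than the minor block.

A pair of distinct blocks of level $\ell$ is *screened* if its rank is at least $R_\ell$. All other pairs, including those of a block with itself, are *open*.

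A pair of distinct blocks is determined by its minor block, the side on which the other block lies, and its rank. The number of open pairs of level $\ell$ is therefore at most $1+2R_\ell\le3R_\ell$ times the number of blocks.

Call a screened pair *selected* if the pair of its parents at level $\ell+1$ is open. Each pair has at most four child pairs, so
$$\text{level }\ell\text{ has at most }12R_{\ell+1}\,n/r_\ell\text{ selected pairs.}\tag{A.9}$$
The first inactive level has a single block, and its only pair is open. Every $(j,k)$ thus belongs to an open pair of level $0$ or to a selected pair of an active level. By the union bound, the open pairs of level $0$ contribute at most
$$3R_0\,(2n/r_0)\,r_0^2\,\delta\le12R_0\,n\delta^{2/3}.\tag{A.10}$$

*Step 3: removing one endpoint.* Fix a selected pair of level $\ell$, with $B$ to the left of $B'$. Assume that $B'$ is the minor block; the other case is its mirror image. Choose a collection $\mathcal H$ of $R_\ell$ blocks $H$ between them with $z_H\ge z_{B'}$. Define
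$$A=\{S_{j:k}>t_{j:k}\text{ for some }j\in B,\ k\in B'\},\qquad F=\{S_H>a_H\text{ for all }H\in\mathcal H\}.$$
By independence, $\mathbb P(F)\le(3/4)^{R_\ell}$.

Let $c$ be the index preceding $B'$. For $j\in B$, set
$$s_j=\min_{k\in B'}\big(t_{j:k}-\operatorname{med}(S_{c+1:k})\big).$$
For the minimizing $k$, the independent events $\{S_{j:c}>s_j\}$ and $\{S_{c+1:k}\ge\operatorname{med}(S_{c+1:k})\}$ together imply $S_{j:k}>t_{j:k}$. Hence $\mathbb P(S_{j:c}>s_j)\le2\delta$.

On $A\setminus E_\ell$, we have $S_{j:c}>s_j-z_{B'}$ for some $j\in B$. If $F$ also fails, some $H\in\mathcal H$ has $S_H\le a_H$, and therefore
$$S_{j:c}-S_H>s_j-z_H-a_H=s_j-q_{p_\ell}(S_H).\tag{A.11}$$
For fixed $j$ and $H$, the event (A.11) is independent of $S_H$. Together with $\{S_H\ge q_{p_\ell}(S_H)\}$, which has probability at least $p_\ell$, it implies $S_{j:c}>s_j$. So (A.11) has probability at most $2\delta/p_\ell$. Summing over $j$ and $H$ and using (A.6),
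$$\mathbb P\big(A\setminus(E_\ell\cup F)\big)\le2r_\ell R_\ell\,2^{-\ell/2}\delta^{2/3}.\tag{A.12}$$

*Step 4: the induction hypothesis.* Suppose that $\mathbb P(F)>0$. Merge all variables strictly between $B$ and $B'$ into their sum. The event $F$ depends only on these variables. Conditionally on $F$, their sum and the variables indexed by $B\cup B'$ are thus independent. They form a sequence of length at most $2r_\ell+1<n$.

Each event in the union $A$ concerns an interval sum of this sequence and has conditional probability at most $\delta/\mathbb P(F)$. The remaining intervals can be given sufficiently large thresholds. The induction hypothesis yields
$$\mathbb P(A\cap F)\le\mathbb P(F)\cdot3Cr_\ell\Big(\frac{\delta}{\mathbb P(F)}\Big)^{2/3}\le3Cr_\ell\,\delta^{2/3}\,(3/4)^{R_\ell/3}.\tag{A.13}$$
The final bound also holds if $\mathbb P(F)=0$.

*Step 5: summation.* We add (A.10), the bounds (A.8) over the active levels, and the bounds (A.12) and (A.13) over the selected pairs counted in (A.9). The probability in the theorem is at most
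$$n\delta^{2/3}\Big(12R_0+\sum_{\ell\ge0}(8+24R_\ell R_{\ell+1})2^{-\ell/2}+36C\sum_{\ell\ge0}R_{\ell+1}(3/4)^{R_\ell/3}\Big).$$
By the definition of $C$ and (A.5), this is at most $Cn\delta^{2/3}$. $\square$

**Proof of Theorem 5.2.** (i) Lemma 2.1, Theorem 5.1 and the reflection give $\beta(\delta)\le2Cn\delta^{2/3}$. The union bound gives $\beta(\delta)\le2n^2\delta$.

(ii) Take $\varphi=1$ and all means equal to $1$, so that the claim counts $v_iY_i$ are Poisson with means $v_i$. Each claim of policy $i$ contributes the *amount* $w_i/v_i$ to the sums. Set
$$m=\big\lfloor\min\{n/2,\delta^{-1/3}\}\big\rfloor\ge1,\qquad\lambda=m\delta/3 .$$
Form $\lfloor n/(2m)\rfloor$ disjoint groups of $2m$ consecutive policies. Any remaining policies receive volume and weight $1$.

In each group, label the counts from left to right as
$$N'_m,\dots,N'_1,\ N''_1,\dots,N''_m.$$
The policies in the left half have volume $\lambda$, and those in the right half have volume $1/m$. Choose an integer $\omega\ge2$ such that the total count of a group is at least $\omega$ with probability at most $\delta/3$. Choose the weights so that $N'_j$ has amount $\omega^{m+j}$ and $N''_k$ has amount $\omega^k$.

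Fix $1\le j,k\le m$. The sum over the interval from $N'_j$ to $N''_k$ is
$$T=\sum_{i\le j}\omega^{m+i}N_i'+\sum_{i\le k}\omega^iN_i''.$$
Suppose that the total count is less than $\omega$ and that $T\ge\omega^{m+j}+\omega^k$. Then $N_j'\ge1$, since otherwise every claim contributes at most $\omega^{m+j-1}$. Moreover, either $N_k''\ge1$ or $N_1'+\dots+N_j'\ge2$, since otherwise every other claim contributes at most $\omega^{k-1}$. Markov's inequality gives
$$\begin{aligned}\mathbb P(T\ge\omega^{m+j}+\omega^k)&\le\frac\delta3+\mathbb E[N_j'N_k'']+\mathbb E\big[N_j'(N_1'+\dots+N_j'-1)\big]\\&=\frac\delta3+\frac\lambda m+j\lambda^2\le\frac\delta3+\frac\delta3+\frac\delta9<\delta,\end{aligned}$$
where we used $m^3\delta\le1$. Hence $q_\delta(T)<\omega^{m+j}+\omega^k$. By Lemma 2.1, the band fails whenever $N_j'\ge1$ and $N_k''\ge1$.

This holds for all $j$ and $k$, so the band fails as soon as some group has a claim in each half. Since $m^2\delta\le1$, a given group does so with probability
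$$(1-e^{-m^2\delta/3})(1-e^{-1})\ge m^2\delta/6 .$$
There are at least $n/(4m)$ independent groups, and $m\ge\frac14\min\{n,\delta^{-1/3}\}$. Therefore
$$\beta(\delta)\ge1-e^{-nm\delta/24}\ge1-e^{-y/96}.\qquad\square$$
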